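\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\GG}{\mathfrak{G}}
\newcommand{\hG}{h_{\mathcal G}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\begin{document}

\title{Exact Conditions for Scalable Practical Synchronization of Heterogeneous Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a common static diffusive gain keeps every follower of a heterogeneous linear network close to its leader, with constants independent of the number of agents. The followers have constant state matrices in a compact set, and the graph is fixed and directed. Consider all graphs with in-degrees at most $d$ and mean hitting times of the leader at most $H>1/d$. On this class, in continuous and in discrete time, the property holds if and only if the local loops are stable and the peak joint spectral radius of their transfer matrices is below $1/(d-1/H)$. For norm-bounded heterogeneity, we give sufficient linear matrix inequalities of fixed dimension, which apply whenever the recent theorem of Ardelean, Casadei and Frasca does. In continuous time with unrestricted degrees, a suitable gain exists exactly when a single-agent zero-dynamics condition holds. A gain proportional to $H$ then suffices, and this order is necessary if the leader's matrix is admissible for the followers. In discrete time, for a stabilizable, marginally stable nominal model with $n$ states and $m$ inputs, the largest tolerable heterogeneity has order $1/(dH)$ as $dH\to\infty$. It is asymptotic to $m/(ndH)$ if the nominal matrix is orthogonal with simple eigenvalues and the input matrix is generic.
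\end{abstract}

\section{Introduction}

Linear agents can synchronize exactly only if they share a model of the common trajectory \cite{wieland}. When their dynamics differ and the coupling is static, the natural goal is \emph{practical synchronization}: the errors should stay bounded in proportion to the mismatch. In a large network, the design and the error bound should also not deteriorate as agents are added.

Ardelean, Casadei and Frasca \cite{acf} address this problem on directed graphs, in continuous time (CT) and discrete time (DT). Their main theorem combines linear matrix inequalities (LMIs) of fixed dimension with a small-gain condition and yields an Input-to-State Stability (ISS) estimate. Its conditions are only sufficient, and its constants grow with the number $N$ of followers. We show below that, for underactuated agents such as harmonic oscillators, one of these constants is exponential in $N$ on a directed path, and the conditions fail on many small graphs.

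Several other results are close to ours. Li, Duan, Xie and Liu \cite{li} characterize quadratic stability under nonidentical norm-bounded uncertainties on undirected graphs. Agent-wise sufficient conditions for heterogeneous networks appear in \cite{lestas,sarsilmaz,gul}. Size-independent ISS was formalized in \cite{besselink}, where sufficient conditions are given; see also \cite{xie}. For unidirectional strings of heterogeneous multivariable systems, R\"od\"onyi \cite{rodonyi} characterizes string stability by a joint spectral radius. Strong coupling is treated in \cite{lee,maghenem}, with gain thresholds that depend on the given network. For identical agents, the adaptive nonlinear protocols of \cite{stoorvogel} bound the disagreement between neighbors without knowledge of the graph. For identical DT agents, the Mahler measure limits synchronizability \cite{you,hengster}.

We keep the model and the protocol of \cite{acf}, and describe a graph by a bound $d$ on its in-degrees and a bound $H$ on the mean time a random walk needs to reach the leader. Our contributions are the following.
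\begin{itemize}
\item We give a necessary and sufficient condition for a gain to achieve a per-agent ISS estimate uniformly over all graphs with bounds $(H,d)$ and all admissible followers, in CT and DT (Theorem~\ref{th:main}).
\item For norm-bounded heterogeneity, we give sufficient LMIs of fixed dimension with explicit per-agent bounds. The resulting test is passed whenever that of \cite{acf} is (Propositions~\ref{pr:lmi} and~\ref{pr:compare}).
\item In CT with unrestricted degrees, we characterize the agent families for which a scalable gain exists. For these families, a gain proportional to $H$ works on every graph (Theorem~\ref{th:ct}). This order is optimal when the leader's matrix is admissible for the followers.
\item In DT, for stabilizable, marginally stable nominal models, the tolerable heterogeneity has order $1/(dH)$. We find its exact asymptotic constant for orthogonal models with simple eigenvalues, under a generic rank condition (Theorem~\ref{th:dt}).
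\end{itemize}

The analysis in \cite{acf} assigns one scalar gain to each subsystem. We instead expand the error along the walks of the graph and estimate whole products of transfer matrices. The idea of measuring such products by a joint spectral radius is due to \cite{rodonyi}. Our addition is that this quantity controls peak errors on arbitrary directed graphs, including those with cycles, and that the hitting time gives the exact threshold.

Section~\ref{sec:prelim} collects the tools and Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:example} revisits the example of \cite{acf}, and Section~\ref{sec:concl} concludes.

\subsection*{Notation}
\begin{itemize}
\item For a state, $\delta x$ is $\dot x$ in CT and $x(t+1)$ in DT. For a storage function, $\delta V$ is $\dot V$ in CT and $V(t+1)-V(t)$ in DT.
\item $\U_\sigma$ is $\{\operatorname{Re}s\ge-\sigma\}$ in CT and $\{|s|\ge \ee^{-\sigma}\}$ in DT, and $\U=\U_0$. A matrix is \emph{stable} if it has no eigenvalue in $\U$.
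\item $\|\cdot\|$ is the Euclidean or spectral norm, $|x|_P^2=x^*Px$, $\sym(A)=A+A^\top$, and $\rho$ is the spectral radius. For stacked vectors, $\|e\|_\infty=\max_i\|e_i\|$ and $\|w\|_{\infty,t}=\sup_{t'\le t}\|w(t')\|_\infty$.
\item The symbols $\le$ and $\preceq$ denote the entrywise and semidefinite orders, and $\one$ is the all-ones vector. Constants $C$ may change from line to line and never depend on the graph.
\end{itemize}

\section{Preliminaries on Joint Spectral Radii and Small-Gain Estimates}
\label{sec:prelim}

The joint spectral radius of a nonempty compact set $\mathcal T$ of complex square matrices is
\[
\hat\rho(\mathcal T)=\lim_{k\to\infty}\max_{T_1,\dots,T_k\in\mathcal T}\|T_1\cdots T_k\|^{1/k}.
\]
The limit equals the infimum over $k$ and is invariant under a common similarity. The Berger--Wang theorem \cite{berger} states that
\begin{equation}\label{eq:bw}
\hat\rho(\mathcal T)=\sup_{k\ge1}\max_{T_1,\dots,T_k\in\mathcal T}\rho(T_1\cdots T_k)^{1/k}.
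\end{equation}

Let $W\ge0$. If $Wc\le rc$ for a positive vector $c$, then $\rho(W)\le r$. If $Wc\ge rc$ for a nonzero $c\ge0$, then $\rho(W)\ge r$. If $\rho(W)<1$, then $(I-W)^{-1}=\sum_kW^k\ge0$.

We also use exponential weighting \cite{desoer}. Given $\sigma>0$, let $\|f\|_t$ be the $L_2$ norm (the $\ell_2$ norm in DT) of $t'\mapsto\ee^{-\sigma(t-t')}f(t')$ on $[0,t]$. Suppose a proper rational matrix $T$ has no pole in $\U_\sigma$ and has norm at most $a$ on $\partial\U_\sigma$. By causality and Plancherel's theorem, its zero-state response satisfies
\begin{equation}\label{eq:planch}
\|Tf\|_t\le a\|f\|_t .
\end{equation}

\section{Problem Formulation}
\label{sec:problem}

\subsection{Network Model}

The leader and the followers $i=1,\dots,N$ obey
\begin{gather*}
\delta x_0=A_0x_0,\qquad \delta x_i=A_ix_i+Bu_i,\\
u_i=K\sum_{j=0}^Na_{ij}(x_i-x_j).
\end{gather*}
Here $B\in\mathbb R^{n\times m}$ has full column rank, $a_{ij}\ge0$ and $a_{ii}=0$. The following assumptions hold throughout.

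\begin{assumption}[Heterogeneity]
The matrices $A_1,\dots,A_N$ belong to a nonempty compact set $\M\subset\mathbb R^{n\times n}$.
\end{assumption}

The setting of \cite{acf} is the ball $\M=\mathcal B(A,\bar\delta)=\{A+\Delta:\|\Delta\|\le\bar\delta\}$, with $A_0\in\M$.

\begin{assumption}[Connectivity]
The graph $\mathcal G$ with weights $a_{ij}$ has a spanning tree rooted at the leader.
\end{assumption}

\begin{assumption}[Leader]\label{as:leader}
There are $s_0\in\partial\U$ and a complex unit vector $\hat x$ with $A_0\hat x=s_0\hat x$.
\end{assumption}

Assumption~\ref{as:leader} holds whenever the leader has a bounded, non-vanishing trajectory. It is used only for lower bounds.

Let $d_i=\sum_{j=0}^Na_{ij}$, $D=\diag(d_1,\dots,d_N)$ and $\mathcal A=[a_{ij}]_{i,j\ge1}$. The grounded Laplacian $L=[l_{ij}]=D-\mathcal A$ is a nonsingular M-matrix, so $L^{-1}\ge0$. Put
\[
h=L^{-1}\one,\qquad \hG=\max_ih_i .
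\]
The number $h_i>0$ is the mean time needed to reach the leader from $i$ by a random walk with jump rates $a_{ij}$. For $dH>1$, let $\GG(H,d)$ be the class of all graphs, of every size, with $\hG\le H$ and $\max_id_i\le d$. The class $\GG(H,\infty)$ has no degree bound. Since $(L\one)_i=a_{i0}$, we have $\hG\le H$ whenever all $a_{i0}\ge1/H$.

\subsection{Error Dynamics}

The errors $e_i=x_i-x_0$ satisfy
\begin{equation}\label{eq:err}
\delta e_i=A_ie_i+BK\sum_{j=1}^Nl_{ij}e_j+w_i,
\end{equation}
with $w_i=(A_i-A_0)x_0$. Fix an interval $J=[\mu_-,\mu_+]$ with $\mu_+\ge\max_id_i$, and set
\[
\mu_i=\max\{d_i,\mu_-\},\qquad W=\diag(\mu_i)-L\ge0 .
\]
With $F_i=A_i+\mu_iBK$ and $y_i=Ke_i$, equation \eqref{eq:err} becomes
\begin{equation}\label{eq:split}
\delta e_i=F_ie_i-Bv_i+w_i,\qquad v_i=\sum_jW_{ij}y_j .
\end{equation}
The choice $J=[d_{\min},d_{\max}]$, formed from the extreme follower degrees, gives $W=\mathcal A$, as in \cite{acf}. The choice $J=\{d\}$ gives $W=dI-L$.

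\subsection{Scalable Synchronization Objective}

\begin{definition}[Scalable gain]\label{def:scal}
A gain $K$ is \emph{scalable} on a class of graphs if there are $\kappa,\zeta,\sigma>0$ such that
\begin{equation}\label{eq:iss}
\|e(t)\|_\infty\le\kappa\ee^{-\sigma t}\|e(0)\|_\infty+\zeta\|w\|_{\infty,t}
\end{equation}
holds along \eqref{eq:err} for every graph in the class, all $A_i\in\M$, all $e(0)$ and all locally bounded inputs $w$.
\end{definition}

Requiring \eqref{eq:iss} only for the leader-induced $w$ gives the same notion. Indeed, scaling $x_0$ to zero gives \eqref{eq:iss} for $w=0$, and variation of constants then gives it for all $w$, possibly with a larger $\zeta$. In the setting of \cite{acf}, \eqref{eq:iss} bounds the ultimate error of every agent by $2\bar\delta\zeta\sup_t\|x_0(t)\|$.

\begin{problem}
Characterize the scalable gains on $\GG(H,d)$, and determine how their size and the tolerable heterogeneity depend on $H$ and $d$.
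\end{problem}

\section{Main Results}
\label{sec:main}

We first prove one estimate for the agents and one for the graph. We then give the LMIs and the exact condition. The last two subsections concern the existence of a gain in CT and DT.

\subsection{Local Conditions}

The transfer matrices from $v_i$ to $y_i$ in \eqref{eq:split} have the form
\[
T_{M,\mu}(s)=-K(sI-M-\mu BK)^{-1}B .
\]
If $M+\mu BK$ is stable for all $M\in\M$ and $\mu\in J$, define
\begin{equation}\label{eq:theta}
\vartheta_J=\sup_{s\in\partial\U}\hat\rho\big(\{T_{M,\mu}(s):M\in\M,\ \mu\in J\}\big).
\end{equation}
Otherwise put $\vartheta_J=\infty$. We write $\vartheta_d$ for $\vartheta_{\{d\}}$. These numbers involve only the $m\times m$ loops of single agents.

\begin{lemma}[Products of local loops]\label{lem:prod}
Let $\vartheta>\vartheta_J$. There is $C$ such that, for all small $\sigma>0$ and all $k\ge0$, every product of $k$ matrices $T_{M,\mu}$ has no pole in $\U_\sigma$ and has norm at most $C\vartheta^k$ on $\partial\U_\sigma$.
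\end{lemma}

\begin{proof}
By compactness, there is $\sigma_0>0$ such that no $M+\mu BK$ has an eigenvalue in $\U_{\sigma_0}$. On $\U_{\sigma_0}\times\M\times J$, the matrix $T_{M,\mu}(s)$ is continuous and bounded, and it tends to zero uniformly as $|s|\to\infty$.

For each $s\in\partial\U$ there is a length $p$ such that all products of length $p$ have norm less than $\vartheta^p$ at $s$, and hence on a complex neighborhood of $s$. The same holds with $p=1$ for all large $|s|$. On each of these sets, cutting a product of length $k$ into blocks of length $p$ bounds it by $C\vartheta^k$. Finitely many of the sets cover $\partial\U$, and their union contains $\partial\U_\sigma$ for small $\sigma$.
\end{proof}

\begin{lemma}[Graph estimate]\label{lem:graph}
Let $\mathcal G\in\GG(H,d)$, $W=dI-L$ and $r=d-1/H$. Then $\rho(W)\le r$, and for $0<\vartheta<1/r$,
\[
(I-\vartheta W)^{-1}\one\le\frac{2}{1-\vartheta r}\,\one .
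\]
\end{lemma}

\begin{proof}
We have $Wh=dh-\one\le rh$, so $\rho(W)\le r$. Moreover,
\[
(I-\vartheta W)h=(1-\vartheta d)h+\vartheta\one .
\]
Take $c=h$ if $\vartheta d\ge1$, and $c=h+H\one$ otherwise. Using $h\le H\one$ in the first case and $W\one\le d\one$ in the second,
\[
(I-\vartheta W)c\ge\big((1-\vartheta d)H+\vartheta\big)\one=H(1-\vartheta r)\one .
\]
Multiply by $(I-\vartheta W)^{-1}\ge0$ and use $c\le2H\one$.
\end{proof}

\subsection{LMI Conditions for Synthesis}

In this subsection $\M=\mathcal B(A,\bar\delta)$. Fix $\vartheta>0$ and $\alpha>0$, with $\alpha<1$ in DT. For $X\succ0$, $Z\succ0$, $Y$ and scalars $\tau,\eta>0$, let $G_\mu=AX+\mu BY$ and
\begin{align*}
Q&=\alpha X+Y^\top Z^{-1}Y+\tau^{-1}\bar\delta^2X^2,\\
E&=\vartheta^{-2}BZB^\top+(\tau+\eta^{-1})I .
\end{align*}
Consider, for $\mu\in\{\mu_-,\mu_+\}$, the inequalities
\begin{equation}\label{eq:lmi}
\begin{aligned}
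\sym(G_\mu)+E+Q&\preceq0&&\text{(CT)},\\
\begin{bmatrix}X-Q&G_\mu^\top\\ G_\mu&X-E\end{bmatrix}&\succeq0&&\text{(DT)}.
\end{aligned}
\end{equation}
By Schur complements, these are LMIs in $(X,Y,Z,\tau,\eta^{-1})$ of dimension $2n+m$ and $3n+m$, respectively. For a single $\mu$ and scalar $Z$, the DT inequality is essentially the one used for undirected graphs in \cite{li}.

\begin{proposition}[Explicit bound]\label{pr:lmi}
Suppose \eqref{eq:lmi} holds. Let $K=YX^{-1}$, $P=X^{-1}$ and $V_i=|e_i|_P^2$. Then $\vartheta_J\le\vartheta$. On every graph with $\max_id_i\le\mu_+$ and $\vartheta\rho(W)<1$,
\begin{equation}\label{eq:lmibound}
\sqrt{V_i(t)}\le\big[(I-\vartheta W)^{-1}b\big]_i,
\end{equation}
where
\[
b_j=\Big(\beta(t)V_j(0)+\frac\eta\alpha\sup_{t'\le t}\|w_j(t')\|^2\Big)^{1/2},
\]
with $\beta(t)=\ee^{-\alpha t}$ in CT and $\beta(t)=(1-\alpha)^t$ in DT.

In particular, if $J=\{d\}$, $r=d-1/H$ and $\vartheta r<1$, then on all of $\GG(H,d)$,
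\[
\max_iV_i(t)\le\frac{4\big(\beta(t)\max_iV_i(0)+\frac\eta\alpha\|w\|_{\infty,t}^2\big)}{(1-\vartheta r)^2}.
\]
\end{proposition}

\begin{proof}
The inequalities are affine in $\mu$, so they hold on all of $J$. Drop the index $i$ and write \eqref{eq:split} as $\delta e=G_\mu p+f$, where $p=Pe$ and $f=-Bv+w+\Delta e$. For every vector $q$, Young's inequality gives $2q^\top f\le|q|_E^2+\chi$, where
\[
\chi=\vartheta^2|v|_{Z^{-1}}^2+\eta\|w\|^2+\tau^{-1}\bar\delta^2\|e\|^2 .
\]
In CT, take $q=p$. Then $\dot V=2p^\top(G_\mu p+f)\le-|p|_Q^2+\chi$.

In DT, take $q=P\,\delta e$ and write $V^+=|\delta e|_P^2$. Evaluating \eqref{eq:lmi} at $(p,-q)$ gives
\[
2q^\top G_\mu p\le V+V^+-|p|_Q^2-|q|_E^2 .
\]
Hence $2V^+=2q^\top(G_\mu p+f)\le V+V^+-|p|_Q^2+\chi$. In both cases,
\begin{equation}\label{eq:diss}
\delta V\le-\alpha V-|y|_{Z^{-1}}^2+\vartheta^2|v|_{Z^{-1}}^2+\eta\|w\|^2 .
\end{equation}
Thus every $M+\mu BK$ is stable and $\|Z^{-1/2}T_{M,\mu}Z^{1/2}\|\le\vartheta$ on $\partial\U$. This gives $\vartheta_J\le\vartheta$.

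For a signal $y$, let $[y]^2=\int_0^t\beta(t-t')|y(t')|_{Z^{-1}}^2\,dt'$ in CT, and $[y]^2=\sum_{t'<t}\beta(t-1-t')|y(t')|_{Z^{-1}}^2$ in DT. Integrating \eqref{eq:diss} gives
\[
z_i^2:=V_i(t)+[y_i]^2\le b_i^2+\vartheta^2[v_i]^2 .
\]
By the triangle inequality, $[v_i]\le(Wz)_i$. Hence $z\le b+\vartheta Wz$, which yields \eqref{eq:lmibound}. The last claim follows from Lemma~\ref{lem:graph}.
\end{proof}

After Schur complements, the hypotheses of \cite[Theorem~1]{acf} read as follows. Inequality \eqref{eq:lmi} holds for $\mu\in\{d_{\min},d_{\max}\}$ with $Q$ and $E$ replaced by
\begin{align*}
Q_0&=\alpha X+\tau^{-1}\bar\delta^2X^2,\\
E_0&=\gamma^{-1}BYX^{-1}Y^\top B^\top+(\tau+\eta^{-1})I,
\end{align*}
and $\gamma>0$ satisfies $\gamma\rho(D\mathcal A)<\alpha$.

\begin{proposition}[Comparison with \cite{acf}]\label{pr:compare}
Suppose the hypotheses of \cite[Theorem~1]{acf} hold.
\begin{enumerate}
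\item[(a)] Proposition~\ref{pr:lmi} applies to the same graph, with the same $K$ and $P$ and with $J=[d_{\min},d_{\max}]$.
\item[(b)] If $\tr A\ge0$ in CT, or $|\det A|\ge1$ in DT, then
\begin{equation}\label{eq:obstr}
\rho(D\mathcal A)<\frac\alpha\gamma\le\frac mn\,d_{\min}^2 .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Choose $\nu$ with $\gamma\rho(D\mathcal A)<\nu<\alpha$, and put
\[
\vartheta^2=\gamma/\nu,\qquad Z=\nu^{-1}(YX^{-1}Y^\top+\epsilon I).
\]
Then $Y^\top Z^{-1}Y\preceq\nu X$. If $(\alpha,\eta)$ is replaced by $(\alpha-\nu,2\eta)$ in $Q$ and $E$, and $\epsilon>0$ is small, then $Q\preceq Q_0$ and $E\preceq E_0$. So \eqref{eq:lmi} holds.

Here $W=\mathcal A$. For a nonnegative Perron vector $x$ of $\mathcal A$, the Cauchy--Schwarz inequality gives $\rho(\mathcal A)^2x_i^2\le d_i\sum_ja_{ij}x_j^2$. Thus $\rho(\mathcal A)^2\le\rho(D\mathcal A)$, and $\vartheta\rho(W)<1$.

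(b) The computation leading to \eqref{eq:diss}, now with $Q_0$ and $E_0$, gives $\delta V\le-\alpha V+\gamma|z|_P^2$ along
\[
\delta e=(A+d_{\min}BK)e-BKz .
\]
Let $\Pi_0$ be the $P$-orthogonal projection with kernel $\ker K$. Its rank is at most $m$. For $z=d_{\min}\Pi_0e$ we have $\delta e=Ae$.

Sum the inequality over a $P$-orthonormal basis of vectors $e$. The right side is at most $-n\alpha+m\gamma d_{\min}^2$. The left side is $2\tr A$ in CT. In DT it is
\[
\|P^{1/2}AP^{-1/2}\|_F^2-n\ge n\big(|\det A|^{2/n}-1\big).
\]
In either case it is nonnegative.
\end{proof}

\begin{remark}
Under the assumption in (b), with unit weights and $d_{\min}=1$, the bound \eqref{eq:obstr} excludes every graph with a cycle among the followers. On the directed path, the weight vector of \cite[Theorem~1]{acf} must satisfy $c_{i+1}>(\gamma/\alpha)c_i\ge(n/m)c_i$. The overshoot constant of that theorem is then at least $N(n/m)^{N-1}$.
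\end{remark}

\subsection{Synchronization Result}

\begin{theorem}[Exact condition]\label{th:main}
The following hold in CT and in DT.
\begin{enumerate}
\item[(a)] Let $\vartheta>\vartheta_J$. There are $C,\sigma>0$, depending only on $\M,B,K,J,\vartheta$, such that on every graph with $\max_id_i\le\mu_+$ and $\vartheta\rho(W)<1$,
\[
\|e_i(t)\|\le C\big[(I-\vartheta W)^{-1}b\big]_i ,
\]
where $b_j=\ee^{-\sigma t}\|e_j(0)\|+\sup_{t'\le t}\|w_j(t')\|$.
\item[(b)] Let $1<dH<\infty$. The gain $K$ is scalable on $\GG(H,d)$ if and only if
\begin{equation}\label{eq:exact}
(d-1/H)\,\vartheta_d<1 .
\end{equation}
\item[(c)] If $(d-1/H)\vartheta_d>1$, then for some graph in $\GG(H,d)$ and some $A_i\in\M$, system \eqref{eq:err} is not ISS.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose $\sigma$ as in Lemma~\ref{lem:prod}, and so small that the transition matrices of all $M+\mu BK$ are bounded by $C\ee^{-2\sigma t}$. Let $f_i$ solve $\delta f_i=F_if_i+w_i$ with $f_i(0)=e_i(0)$. Then
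\[
\|f_i(t)\|+\|f_i\|_t\le Cb_i .
\]
With $T_i=T_{A_i,\mu_i}$, equation \eqref{eq:split} gives
\[
y_i=Kf_i+T_i\sum_jW_{ij}y_j .
\]
Substitute this identity into itself. A walk $i=i_0,\dots,i_p$ with $p<k$ contributes
\[
W_{i_0i_1}\cdots W_{i_{p-1}i_p}\,T_{i_0}\cdots T_{i_{p-1}}Kf_{i_p}.
\]
The remainder consists of the same terms for $p=k$, with $y_{i_k}$ in place of $Kf_{i_k}$. By Lemma~\ref{lem:prod} and \eqref{eq:planch}, the finite numbers $q_i=\|y_i\|_t$ satisfy
\[
q\le C\sum_{p<k}(\vartheta W)^pb+C(\vartheta W)^kq ,
\]
with $C$ independent of $k$. Letting $k\to\infty$ gives $q\le C(I-\vartheta W)^{-1}b$.

Variation of constants in \eqref{eq:split} and the Cauchy--Schwarz inequality give
\[
\|e_i(t)\|\le\|f_i(t)\|+C\|v_i\|_t\le Cb_i+C(Wq)_i .
\]
The claim follows because $I+\vartheta W(I-\vartheta W)^{-1}=(I-\vartheta W)^{-1}$.

(b) Put $r=d-1/H$. If \eqref{eq:exact} holds, apply (a) and Lemma~\ref{lem:graph} with $J=\{d\}$ and $\vartheta_d<\vartheta<1/r$.

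Conversely, let $K$ be scalable. The graph with one follower and $a_{10}=d$ shows that every $M+dBK$ is stable. Let $\mathcal F$ be the state matrix of \eqref{eq:err}. Taking the Laplace or $z$-transform of the free response in \eqref{eq:iss} bounds $(sI-\mathcal F)^{-1}$ in the norm induced by $\|\cdot\|_\infty$. The bound is uniform over $s\in\partial\U$ and over all networks in the class.

Consider the chain with $a_{i,i+1}=r$ and $a_{i0}=1/H$ for $i<N$, and $a_{N0}=d$. It belongs to $\GG(H,d)$. Give it arbitrary matrices $A_i\in\M$, fix $s\in\partial\U$, and write $T_i=T_{A_i,d}(s)$. If $(sI-\mathcal F)\hat e=-(I\otimes B)\hat u$, back substitution gives
\[
rK\hat e_1=\sum_{j=1}^Nr^jT_1\cdots T_j\hat u_j .
\]
The left side is uniformly bounded when all $\|\hat u_j\|\le1$. Choose each $\hat u_j$ to align with the $l$-th row of $T_1\cdots T_j$, and sum over $l=1,\dots,m$. This gives
\[
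\sum_{j=1}^Nr^j\|T_1\cdots T_j\|\le C_1,
\]
with $C_1\ge1$ independent of $N$, $s$ and the $A_i$. In particular, every product of any length $k$ has norm at most $C_1r^{-k}$. As in the usual proof of Datko's theorem,
\begin{align*}
Nr^N\|T_1\cdots T_N\|
&\le\sum_{j=1}^Nr^j\|T_1\cdots T_j\|\,r^{N-j}\|T_{j+1}\cdots T_N\|\\
&\le C_1^2 .
\end{align*}
For $N>C_1^2$ we obtain $r\vartheta_d\le(C_1^2/N)^{1/N}<1$.

(c) If some $M+dBK$ is unstable, use one follower. Otherwise, \eqref{eq:bw} provides a product $\Theta=T_{M_1,d}\cdots T_{M_k,d}$ and a point $s_1\in\partial\U$ at which $\Theta$ has an eigenvalue $\lambda_1$ with $|\lambda_1|>r^{-k}$. By continuity, we may take $s_1$ in the interior of $\U$.

The function $\det(\lambda_1I-\Theta(s))$ is not identically zero, since $\Theta(\infty)=0$. By Hurwitz's theorem, every $\lambda$ close to $\lambda_1$ is therefore an eigenvalue of $\Theta(s)$ for some $s\in\U$. Choose such a $\lambda$ with $|\lambda|>r^{-k}$ and $\lambda^p>0$ for some integer $p\ge2$. Put $r'=|\lambda|^{-1/k}<r$.

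Form a directed ring of $N=kp$ followers that repeats $M_1,\dots,M_k$, with $a_{i,i+1}=r'$ (indices modulo $N$) and $a_{i0}=d-r'$. It belongs to $\GG(H,d)$. The matrix $(r')^N\Theta(s)^p$ has the eigenvalue $1$, so the cyclic system $\hat y_i=r'T_i(s)\hat y_{i+1}$ has a nonzero solution. The vectors
\[
\hat e_i=-r'(sI-F_i)^{-1}B\hat y_{i+1}
\]
satisfy $K\hat e_i=\hat y_i$. They form an eigenvector of $\mathcal F$ with eigenvalue $s\in\U$.
\end{proof}

\begin{remark}[Checking the condition]
For $m=1$ and stable local loops, $\vartheta_d$ is the largest $H_\infty$ norm of the scalar functions $T_{M,d}$. For general $m$, the proof of (b) shows that \eqref{eq:exact} holds exactly when the local loops are stable and, for some $k$, the largest $H_\infty$ norm of a cascade of $k$ of them is below $(d-1/H)^{-k}$. The proof of Theorem~\ref{th:main} is also unchanged for heterogeneous input matrices, provided the pairs $(A_i,B_i)$ range over a compact set.
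\end{remark}

\begin{remark}[Homogeneous networks do not decide]
In DT with $n=2m$, take
\[
B=\begin{bmatrix}I\\0\end{bmatrix},\quad K=\begin{bmatrix}0&-I\end{bmatrix},\quad M_j=\begin{bmatrix}0&dI\\ \Gamma_j&0\end{bmatrix}.
\]
Then $T_{M_j,d}(s)=\Gamma_j/s^2$, so every joint spectral radius arises as some $\vartheta_d$. Let $\Gamma_1=\Gamma_2^\top=\left[\begin{smallmatrix}0&a\\0&0\end{smallmatrix}\right]$ with $a>0$. Each type alone has $\vartheta_d=0$, while the pair has $\vartheta_d=a$. For large $a$, either homogeneous family is scalable, but some mixed ring is unstable.
\end{remark}

\subsection{Continuous-Time Synthesis and the Optimal Gain}

We begin with lower bounds, which hold in both time domains and on each individual graph.

\begin{lemma}[Cost of the hitting time]\label{lem:lower}
Let all followers have the matrix $M$, and let \eqref{eq:err} be stable.
\begin{enumerate}
\item[(a)] For some leader trajectory with $\sup_t\|x_0(t)\|\le1$,
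\[
\limsup_{t\to\infty}\|e(t)\|_\infty\ge\frac{\|(M-A_0)\hat x\|}{\sqrt2\,\big(\|s_0I-M\|+\|BK\|/\hG\big)} .
\]
\item[(b)] If $M=A_0$ and \eqref{eq:iss} holds, then $\zeta\|BK\|\ge\hG/\sqrt2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi(t)=\ee^{s_0t}$ in CT and $\phi(t)=s_0^t$ in DT. The input $w_i=\hat w\phi$, common to all followers, produces a steady state $\hat e\phi$. Multiplying its defining equation by $L^{-1}\otimes I$ gives
\begin{equation}\label{eq:ss}
(s_0I-M)\sum_j(L^{-1})_{ij}\hat e_j-BK\hat e_i=h_i\hat w .
\end{equation}
Take $i$ with $h_i=\hG$. For (a), put $\hat w=(M-A_0)\hat x$. Then
\[
\hG\|\hat w\|\le\big(\hG\|s_0I-M\|+\|BK\|\big)\|\hat e\|_\infty .
\]
For (b), let $\hat w$ be a unit vector with $\hat w^*A_0=s_0\hat w^*$. Multiplying \eqref{eq:ss} by $\hat w^*$ gives $\hG\le\|BK\|\|\hat e_i\|$. In both cases, passing to the real or the imaginary part of the signals loses at most a factor $\sqrt2$.
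\end{proof}

\begin{theorem}[Continuous time]\label{th:ct}
In CT, the following are equivalent.
\begin{enumerate}
\item[(i)] For some $H>0$, some gain is scalable on $\GG(H,\infty)$.
\item[(ii)] There is a projection $\Pi$ with $\ker\Pi\subseteq\im B$ such that, for every $M\in\M$, the restriction of $\Pi M$ to $\im\Pi$ is stable.
\end{enumerate}
Under (ii), define $K$ by $BK=-g(I-\Pi)$. There are $g_0,C,\sigma>0$, depending only on $\M$ and $\Pi$, such that on every graph with $g\ge g_0\hG$,
\begin{multline}\label{eq:ct}
\|e(t)\|_\infty\le C\Big(\ee^{-\sigma t}\|e(0)\|_\infty+\|(I\otimes\Pi)w\|_{\infty,t}\\+\frac{\hG}{g}\|w\|_{\infty,t}\Big).
\end{multline}
\end{theorem}

\begin{proof}
Assume (i). The graphs with one follower give
\[
\|\ee^{t(M+\mu BK)}\|\le\kappa\ee^{-\sigma t}\quad\text{for all }\mu\ge1/H .
\]
Replacing $t$ by $t/\mu$ and letting $\mu\to\infty$ shows that $\ee^{tBK}$ is bounded for $t\ge0$. Hence $\mathbb R^n=\ker BK\oplus\im BK$. Let $\Pi$ project onto $\ker BK$ along $\im BK$.

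Suppose $\Pi Mz=sz$ with $s\in\U$, for a nonzero $z$ in the complexification of $\ker BK$. Then $(sI-M)z=BKx$ for some $x$, and
\[
(sI-M-\mu BK)(z+x/\mu)=(sI-M)x/\mu\to0 .
\]
This contradicts the bound $\|(sI-M-\mu BK)^{-1}\|\le\kappa/\sigma$. So (ii) holds.

Now assume (ii). It suffices to prove \eqref{eq:ct}, which implies (i) for every $H$. Put $z_i=\Pi e_i$ and $p_i=(I-\Pi)e_i$. Then
\begin{align*}
\dot z_i&=\Pi A_iz_i+\Pi(A_ip_i+w_i),\\
\dot p_i&=(I-\Pi)(A_ie_i+w_i)-g\sum_jl_{ij}p_j .
\end{align*}
Let $\xi_i$ be the norm of $z_i$ defined by the Lyapunov equation of $\Pi A_i$ on $\im\Pi$, with right side $-I$. By compactness, these norms are uniformly equivalent to the Euclidean norm. Put $\pi_i=\|p_i\|$.

Fix a horizon $t_1$, and let $\omega=\|w\|_{\infty,t_1}$ and $\omega_1=\|(I\otimes\Pi)w\|_{\infty,t_1}$. There are $\Lambda\ge a>0$, depending only on $\M$ and $\Pi$, such that almost everywhere on $[0,t_1]$,
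\begin{equation}\label{eq:coop}
\begin{aligned}
\dot\xi_i&\le-a\xi_i+\Lambda(\pi_i+\omega_1),\\
\dot\pi_i&\le\Lambda(\xi_i+\pi_i+\omega)-g(L\pi)_i .
\end{aligned}
\end{equation}
The matrix of this system has nonnegative off-diagonal entries. It is therefore enough to exhibit a supersolution.

The vector $c=\one+h/\hG$ satisfies $\one\le c\le2\cdot\one$ and $Lc\ge\one/\hG$. Set $g_0=2(4\Lambda^2/a+2\Lambda+a)$ and
\begin{gather*}
\phi_0=\max_i\max\{\xi_i(0),\pi_i(0)\},\quad
\phi_1=\frac{2\hG}{g}\Big(\frac{\Lambda^2}{a}\omega_1+\Lambda\omega\Big),\\
\phi=\phi_0\ee^{-at/2}+\phi_1,\quad \bar\xi_i=\frac\Lambda a(4\phi+\omega_1),\quad\bar\pi_i=c_i\phi .
\end{gather*}
Since $\dot\phi\ge-a\phi/2$, we have $\dot{\bar\xi}_i\ge-2\Lambda\phi$ and $\dot{\bar\pi}_i\ge-a\phi$. At $(\bar\xi,\bar\pi)$, the first right side in \eqref{eq:coop} is at most $-2\Lambda\phi$. The second is at most
\[
\Big(\frac{4\Lambda^2}{a}+2\Lambda-\frac g{\hG}\Big)\phi+\frac{g}{2\hG}\phi_1\le-a\phi ,
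\]
because $g/\hG\ge g_0$ and $\phi\ge\phi_1$. The initial values are also dominated. Hence $\xi\le\bar\xi$ and $\pi\le\bar\pi$, and \eqref{eq:ct} follows with $\sigma=a/2$.
\end{proof}

The splitting into fast and slow variables is the usual one for strong coupling \cite{lee,maghenem}. The new point is that the threshold and the bound depend on the graph only through $\hG$.

\begin{corollary}\label{cor:ct}
In CT, assume (ii) and $A_0\in\M$.
\begin{enumerate}
\item[(a)] An arbitrary class of graphs admits a scalable gain if and only if $\hG$ is bounded on it.
\item[(b)] Suppose $\Pi(M-A_0)=0$ for all $M\in\M$, and $(M-A_0)\hat x\ne0$ for some $M\in\M$. On a given graph, consider the gains that ensure stability and
\[
\limsup_{t\to\infty}\|e(t)\|_\infty\le\epsilon\sup_t\|x_0(t)\|
\]
for all $A_i\in\M$ and all bounded leader trajectories. For $0<\epsilon\le\epsilon_0$, the infimum of $\|BK\|$ over these gains lies between $C^{-1}\hG/\epsilon$ and $C\hG/\epsilon$. The constants $\epsilon_0$ and $C$ do not depend on the graph.
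\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) combines \eqref{eq:ct} with Lemma~\ref{lem:lower}(b). In (b), $\Pi w_i=0$, so \eqref{eq:ct} with $g=C\hG/\epsilon$ gives the upper bound. Lemma~\ref{lem:lower}(a) gives the lower bound.
\end{proof}

\begin{remark}[No small-gain condition is needed in CT]
Suppose $P\succ0$ and $K_0$ satisfy $\sym(P(M+BK_0))\prec0$ for all $M\in\M$. Put $\Pi=I-B(B^\top PB)^{-1}B^\top P$. For nonzero $z\in\im\Pi$,
\[
z^\top P\Pi Mz=z^\top P(M+BK_0)z<0 ,
\]
so (ii) holds. The CT LMI of \cite{acf}, at any single degree and for any $\gamma>0$, provides such a pair. The gain $K=-g(B^\top PB)^{-1}B^\top P$ then achieves \eqref{eq:ct} on every graph with $\hG\le g/g_0$.
\end{remark}

\subsection{Discrete-Time Synthesis and the Optimal Margin}

In DT, a long hitting time cannot be offset by a large gain. Let $\M=\mathcal B(A,\bar\delta)$, and let $\bar\delta^\star$ be the supremum of the radii $\bar\delta$ for which some gain is scalable on $\GG(H,d)$. Put $\varepsilon=1/(dH)\in(0,1)$.

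\begin{theorem}[Discrete time]\label{th:dt}
In DT, let $(A,B)$ be stabilizable. Assume that $A$ has bounded powers and has $n_c\ge1$ eigenvalues on the unit circle, counted with multiplicity.
\begin{enumerate}
\item[(a)] There is $c>0$, depending only on $(A,B)$, such that
\[
c\,\varepsilon\le\bar\delta^\star\le\|A\|\big((1-\varepsilon)^{-m/n_c}-1\big).
\]
\item[(b)] Suppose $A$ is orthogonal with simple eigenvalues and orthonormal eigenvectors $q_1,\dots,q_n$. Suppose also that any $m$ of the vectors $\varphi_l=B^\top q_l$ are linearly independent. Then
\[
\lim_{dH\to\infty}dH\,\bar\delta^\star=\frac mn .
\]
\end{enumerate}
\end{theorem}

The rank condition in (b) holds for almost every $B$. For $m=1$ it is just controllability. The upper bound is a Mahler-measure bound of the kind found in \cite{you,hengster}. The proof of (b) borrows the rescaling of vectors used by Barthe \cite{barthe} and Forster \cite{forster}.

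\begin{proof}
Dividing the weights by $d$ and multiplying $K$ by $d$, we may assume $d=1$. Put $r=1-\varepsilon$ and $T_M=T_{M,1}$.

\emph{Upper bound.} Let $K$ be scalable and $M\in\M$. Fix $s$ with $|s|=1$. By Theorem~\ref{th:main}, the eigenvalues $\theta_1,\dots,\theta_m$ of $T_M(s)$ satisfy $r|\theta_l|<1$. The polynomial $p_s(\mu)=\det(sI-M-\mu BK)$ factors as
\[
p_s(\mu)=p_s(1)\prod_{l=1}^m\big(1+(\mu-1)\theta_l\big).
\]
It does not vanish on the disc $|\mu-1|\le r$. Since $M+BK$ is stable, continuity of the eigenvalues shows that $M+\mu BK$ is stable throughout this disc.

For $|z|\le1$ we have $|r-z|\le|1-rz|$. Taking $z=r\theta_l$ gives
\[
|p_s(0)|\le r^{-m}|p_s(1-r^2)| .
\]
Average the logarithms over the unit circle. The matrix $M+(1-r^2)BK$ is stable, so Jensen's formula yields
\[
\prod_l\max\{1,|\lambda_l(M)|\}\le r^{-m}.
\]
The choice $M=(1+\bar\delta/\|A\|)A$ gives the upper bound in (a). For orthogonal $A$ it gives $\limsup_{\varepsilon\to0}\bar\delta^\star/\varepsilon\le m/n$.

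\emph{A criterion.} Since $A$ has bounded powers, there is $P\succ0$ with $A^\top PA\preceq P$. For any such $P$, take the Riccati-type gain
\[
R=I+B^\top PB,\qquad K=-R^{-1}B^\top PA .
\]
For independent variables $e$ and $u$, write $y=Ke$ and $v=y-u$. Completing the square gives
\begin{equation}\label{eq:square}
|Ae+Bu|_P^2=|Ae|_P^2+|v|_R^2-|y|_R^2-\|u\|^2 .
\end{equation}
Suppose that for every $M\in\M$ there is $P_M\succ0$ for which the form
\[
\Psi(e,u)=|Me+Bu|_{P_M}^2-|e|_{P_M}^2+|y|_R^2-(1+2\varepsilon)|v|_R^2
\]
is negative definite. Since $Me+Bu=(M+BK)e-Bv$, the matrix $M+BK$ is then stable, and $\|R^{1/2}T_MR^{-1/2}\|^2\le1+2\varepsilon$ on the unit circle. As $(1-\varepsilon)^2(1+2\varepsilon)<1$, Theorem~\ref{th:main} shows that $K$ is scalable.

\emph{Lower bound in (a).} First, $F=A+BK$ is stable. Indeed, let $Fe=\lambda e$ with $e\ne0$ and $|\lambda|\ge1$. Identity \eqref{eq:square} with $v=0$ forces $Ke=0$, $|\lambda|=1$ and $(P-A^\top PA)e=0$. Hence $Ae=\lambda e$, $A^\top Pe=\lambda^{-1}Pe$ and $B^\top Pe=0$. This contradicts stabilizability.

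Let $S=F^\top SF+2I$. For some $C_1\ge1$,
\[
|Fe-Bv|_S^2-|e|_S^2\le-\|e\|^2+C_1\|v\|^2 .
\]
Take $P_M=P+\varepsilon S/C_1$ for all $M$. At $M=A$, \eqref{eq:square} and $R\succeq I$ give
\[
\Psi\le-\|u\|^2-\varepsilon\|e\|^2/C_1 .
\]
Replacing $A$ by $M$ with $\|M-A\|\le c\varepsilon\le1$ changes $\Psi$ by at most $Cc\varepsilon(\|e\|^2+\|u\|^2)$. For small $c$ the criterion applies.

\emph{Lower bound in (b).} Let $Aq_l=\lambda_lq_l$, with the eigenvectors chosen in conjugate pairs, and real when $\lambda_l=\pm1$. Fix $0<\nu'<\nu<m/n$. We first choose $P$ so that all modes receive the same damping. For $x\in\mathbb R^n$, let
\[
\psi(x)=\log\det\Big(I+\sum_l\ee^{x_l}\varphi_l\varphi_l^*\Big)-\nu\sum_lx_l .
\]
By the Cauchy--Binet formula, the determinant equals
\[
\sum_{|\mathcal I|\le m}\gamma_{\mathcal I}\exp\Big(\sum_{l\in\mathcal I}x_l\Big),
\]
where $\gamma_\emptyset=1$ and $\gamma_{\mathcal I}>0$ is the Gram determinant of $(\varphi_l)_{l\in\mathcal I}$. Hence $\psi$ is convex. Write $x_l^\pm$ for the positive and negative parts. The $m$ largest of the $x_l^+$ carry at least a fraction $m/n$ of their sum, so
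\[
\psi(x)\ge\Big(\frac mn-\nu\Big)\sum_lx_l^++\nu\sum_lx_l^--C .
\]
Thus $\psi$ has a minimizer. It is invariant under the simultaneous exchange of conjugate indices, so by convexity some minimizer $x$ is invariant too.

Put $p_l=\ee^{x_l}$ and $P=\sum_lp_lq_lq_l^*$. This matrix is real and positive definite, and $A^\top PA=P$. The equation $\nabla\psi=0$ reads $p_l\varphi_l^*R^{-1}\varphi_l=\nu$. Since $Kq_l=-\lambda_lp_lR^{-1}\varphi_l$, we obtain
\begin{equation}\label{eq:balance}
|Kq_l|_R^2=\nu p_l,\qquad l=1,\dots,n .
\end{equation}

Let $M=A+\varepsilon\Delta$ with $\|\Delta\|\le\nu'$, and put
\[
\Xi=\sym(A^\top P\Delta)-2K^\top RK .
\]
By \eqref{eq:balance}, $q_l^*\Xi q_l\le-2p_l(\nu-\nu')$. Define $S_\Delta$ by $q_l^*S_\Delta q_l=0$ and
\[
q_j^*S_\Delta q_l=\frac{q_j^*\Xi q_l}{1-\bar\lambda_j\lambda_l}\qquad(j\ne l).
\]
This matrix is real, symmetric and bounded uniformly in $\Delta$. The matrix $\Xi+A^\top S_\Delta A-S_\Delta$ is diagonal in the basis $(q_l)$, with the same diagonal as $\Xi$. It is therefore at most $-c_2I$, where $c_2=2(\nu-\nu')\min_lp_l$.

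Take $P_M=P+\varepsilon S_\Delta$, which is positive definite for small $\varepsilon$, and expand $\Psi$ in $\varepsilon$. By \eqref{eq:square}, the term of order zero is $-\|u\|^2$. At $u=0$, the coefficient of $\varepsilon$ is $e^\top(\Xi+A^\top S_\Delta A-S_\Delta)e$. Hence, uniformly in $\Delta$,
\begin{multline*}
\Psi\le-\|u\|^2-c_2\varepsilon\|e\|^2\\
+C\varepsilon\|u\|\big(\|e\|+\|u\|\big)+C\varepsilon^2\|e\|^2 .
\end{multline*}
This is negative definite for small $\varepsilon$. The criterion gives $\liminf_{\varepsilon\to0}\bar\delta^\star/\varepsilon\ge\nu'$, and $\nu'<m/n$ was arbitrary.
\end{proof}

\section{Numerical Example}
\label{sec:example}

\subsection{Network Description}

The example of \cite{acf} has six harmonic oscillators with
\[
A_i=\begin{bmatrix}0&\omega_i\\-\omega_i&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},
\]
where $\omega_i\in[80\pi,120\pi]$. The nominal matrix is $A=A_0$, with $\omega_0=100\pi$. Followers $1,\dots,6$ receive from
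\[
\{0\},\ \{0\},\ \{0,1,6\},\ \{1,2,5\},\ \{2,3\},\ \{4\}.
\]
Edge weights are not listed in \cite{acf}, and we take them equal to one. Then $h=\frac1{17}(17,17,26,27,30,44)^\top$, so the graph lies in $\GG(4,3)$. Also $d_{\min}=1$ and $\rho(D\mathcal A)=18^{1/4}>1/2$. By \eqref{eq:obstr}, no gain satisfies the hypotheses of \cite[Theorem~1]{acf} for these weights.

\subsection{Continuous-Time Design}

Let $\M$ consist of the oscillators with $\omega\in[80\pi,120\pi]$, and let $K=-[k_1\ \ k_2]$ with $k_1,k_2>0$. The local loops are stable, and
\[
T_{M,d}(s)=\frac{k_1\omega+k_2s}{s^2+\omega^2+d(k_1\omega+k_2s)} .
\]
Put $r=d-1/H$, and let $x=|s|^2$ for $s$ on the imaginary axis. Condition \eqref{eq:exact} says that, for all $x\ge0$ and all admissible $\omega$,
\[
(\omega^2-x)^2+2dk_1\omega(\omega^2-x)+(d^2-r^2)(k_1^2\omega^2+k_2^2x)>0 .
\]
This holds if $(d^2-r^2)k_2^2\ge2dk_1\omega$. For the gain $k_1=479.5712$, $k_2=906.0123$ reported in \cite{acf}, with $d=3$ and $H=4$, the left side exceeds $1.17\cdot10^6$ and the right side is below $1.09\cdot10^6$. That gain is therefore scalable on all of $\GG(4,3)$.

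Now let $\M=\mathcal B(A,\bar\delta)$ and $\Pi=I-B[f\ \ 1]$ with $f>0$. The restriction of $\Pi M$ to $\im\Pi$ is the scalar
\[
M_{11}-fM_{12}\le-f\omega_0+\bar\delta\sqrt{1+f^2}.
\]
Thus Theorem~\ref{th:ct} applies for every $\bar\delta<\omega_0$, with $K=-g[f\ \ 1]$ and $f$ large. This threshold is exact: for $\bar\delta\ge\omega_0$ the ball contains the zero matrix, which is not stabilizable through $B$.

\subsection{Discrete-Time Design}

The sampled nominal oscillator is a rotation by the angle $\pi/10$. It satisfies the assumptions of Theorem~\ref{th:dt}(b) with $n=2$ and $m=1$. Hence $\bar\delta^\star\le(1-1/(dH))^{-1/2}-1$, and $\bar\delta^\star\sim1/(2dH)$ as $dH\to\infty$. The CT margin equals $\omega_0$ for every $H$, whereas the DT margin vanishes at a known rate.

\section{Conclusions}
\label{sec:concl}

On the class of graphs with given bounds on the in-degree and the hitting time, scalable practical synchronization is decided by one number computed from single-agent loops. Under the assumptions of Corollary~\ref{cor:ct} and Theorem~\ref{th:dt}, the hitting time also fixes the required gain in CT and, together with the degree bound, the tolerable heterogeneity in DT.

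The condition \eqref{eq:exact} is exact for the class as a whole, and a particular graph may be stable when it fails. The LMIs are sufficient only. We have not determined the asymptotic DT constant outside the assumptions of Theorem~\ref{th:dt}(b).

\end{document}
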